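# Accuracy Limits of Sparse Multicategory Generalized Distance Weighted Discrimination for Well-Separated Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multicategory generalized distance weighted discrimination (MgDWD) has a Fisher consistent loss, and Su et al. gave an $L_2$ error bound for its linear sparse group lasso version. We show that these results cannot be upgraded to a guarantee of accurate classification, even for $K$ balanced spherical Gaussian classes whose noise level $\sigma$ tends to zero. For every $K\ge4$, we construct class means for which no sample size and no choice of the three tuning parameters gives accuracy above $3/K+o(1)$. The constant 3 is exact for these means. For fixed dimension and loss exponent, the population classifier is governed by the smallest ball enclosing the means, and its worst-case limiting accuracy is exactly $1/K$ when $K\ge15$. On a box design where the population classifier is the Bayes rule, we prove a sharp sample size threshold of $\exp\{(1+o(1))/(2\sigma^2)\}$, for a fixed exponent and a penalty with a group component. Finally, for almost all sparse means, the estimator selects at most one of $p$ variables from $N$ observations when $\sigma^2\log(Np)\to0$.

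**Keywords:** multicategory classification; DWD; sparse group lasso; lower bound; masking; smallest enclosing ball

## 1. Introduction

Many classification problems have several categories and many variables, few of which matter. Distance weighted discrimination (DWD) [1,2] is a large-margin method designed for high dimensional data. Its generalized loss, with exponent $q>0$ and $Q=q/(q+1)$, is

$$\phi_q(u)=\begin{cases}1-u,&u\le Q,\\ (1-Q)(Q/u)^q,&u>Q.\end{cases}$$

Wang and Zou [3] extended DWD to $K$ classes using margin vectors [4]. Su et al. [5] added a sparse group lasso penalty. Their MgDWD estimator fits scores $f_k(x)=a_k+b_k^\top x$ by solving

$$\min\ \frac1N\sum_{i=1}^N\phi_q\{f_{y_i}(X_i)\}+\lambda\sum_{j=1}^p\big\{\tau\|\beta_j\|_1+(1-\tau)\|\beta_j\|_2\big\}\quad\text{s.t. }\sum_{k=1}^Kf_k\equiv0,\tag{1}$$

where $\beta_j=(b_{j1},\dots,b_{jK})^\top$ collects the slopes of variable $j$. They establish Fisher consistency, which concerns unrestricted scores, and bound the distance from the estimator to the population linear minimizer. The natural next step would be to show that (1) classifies well when the Bayes rule is linear and sparse. This paper shows that the step is impossible and measures the failure.

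Some qualitative warnings are known. Least squares can mask a middle class [6], and Wu and Lange [7] note that Fisher consistency does not exclude masking by linear scores. Long and Servedio [8] separate consistency from consistency within a restricted class of scores. The closest work is that of Doğan et al. [9], who demonstrate that Fisher consistent multiclass support vector machines can fail in low-dimensional feature spaces. To our knowledge, earlier results neither identify the classes that MgDWD loses nor bound its accuracy uniformly over sample sizes and tuning parameters.

We use two existing ideas. One is to read optimality conditions as statements about weighted class centroids [10,11]; Soberón [12] develops related multiclass geometry. The other is to study limits of regularization paths, as done for a fixed binary sample in [13,14]. In our limit the noise, the sample size and the penalty vary together.

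Our contributions, all for balanced Gaussian classes with small noise, are as follows. First, the population classifier generically loses every class whose mean is interior to the smallest ball enclosing the means, and it can be as poor as random guessing. Second, the estimator generically selects at most one variable when $\log(Np)=o(\sigma^{-2})$. Third, for suitable means its accuracy is at most $3/K+o(1)$ at all sample sizes, even with oracle tuning. Fourth, a one-parameter convex program describes the low-noise solution path in fixed dimension and yields a sharp exponential sample size threshold on a box design.

Section 2.1 gives the model. Sections 2.2–2.4 treat the population classifier, the estimator and the solution path. Section 3 gives examples, and Appendix A contains the proofs.

## 2. Methodology

### 2.1. Model Setup

Let $\mu_1,\dots,\mu_K\in\mathbb R^p$ be distinct, with $K\ge3$. The label $y$ is uniform and $X=\mu_y+\xi$, where $\xi\sim N(0,\sigma^2I_p)$ is independent of $y$. As in the experiments of [5], the training set has $n$ observations in each class, so $N=nK$. Let $\nu_k$ be the empirical distribution of the noise in class $k$. We allow $n=\infty$, meaning $\nu_k=N(0,\sigma^2I_p)$.

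Write $\vartheta=(a_k,b_k)_{k\le K}$, and let $\mathscr C$ be the space of parameters with $\sum_kf_k\equiv0$. Unmarked norms are Euclidean. Problem (1) minimizes $J=L+\lambda P$ over $\mathscr C$, where

$$L(\vartheta)=\frac1K\sum_k\int\phi_q\{f_k(\mu_k+\xi)\}\,d\nu_k,\qquad P(\vartheta)=\sum_j\Omega(\beta_j),\qquad \Omega=\tau\|\cdot\|_1+(1-\tau)\|\cdot\|.$$

Here $q>0$, $\tau\in[0,1]$ and $\lambda\ge0$, with $\lambda=0$ allowed whenever a minimizer exists. A *solution* $\hat\vartheta$ is any minimizer. It predicts $\operatorname{argmax}_kf_k(x)$, with ties going to the smallest index. Its probability of classifying a new observation correctly is $\operatorname{Acc}(\hat\vartheta)$.

For fixed means and $\sigma\to0$, the problem is easy: the nearest centroid rule with one observation per class has accuracy tending to one.

Define the weight function $w=-\phi_q'$, so $w(u)=1$ for $u\le Q$ and $w(u)=(Q/u)^{q+1}$ for $u>Q$. Define also the seminorm

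$$\Omega^*(v)=\max\{v^\top\beta:\mathbf 1^\top\beta=0,\ \Omega(\beta)\le1\}.$$

Since $\|\cdot\|\le\Omega\le\|\cdot\|_1$, we have $\frac12(\max_kv_k-\min_kv_k)\le\Omega^*(v)\le\|v\|$.

**Lemma 1.** *At any solution, $W=\int w\{f_k(\mu_k+\xi)\}\,d\nu_k\in(0,1]$ does not depend on $k$. Put $\gamma=K\lambda/W$,*

$$z_k=\frac1W\int(\mu_k+\xi)\,w\{f_k(\mu_k+\xi)\}\,d\nu_k,$$

*and $z^j=(z_{1j},\dots,z_{Kj})^\top$. For each $j$ there is a scalar $c_j$ with*

$$z^j-c_j\mathbf 1\in\gamma\,\partial\Omega(\beta_j).\tag{2}$$

*Hence $\Omega^*(z^j)\le\gamma$ and $\beta_j^\top z^j=\gamma\Omega(\beta_j)$. In particular, $\beta_j\ne0$ implies $\Omega^*(z^j)=\gamma$.*

Thus a variable can be selected only if it spreads the weighted centroids as much as the best variable does. Being needed to separate two classes is not enough.

### 2.2. Population MgDWD

Let $x_0$ and $R$ be the center and radius of the smallest ball containing the means. Put $m_k=f_k(\mu_k)$ and

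$$\mathscr C_\rho=\{\vartheta\in\mathscr C:\ m_k\ge\rho\|b_k\|\text{ for all }k\}.$$

Lemma A2 shows that $\mathscr C_R$ consists exactly of the scores

$$f_k(x)=t_k(\mu_k-x_0)^\top(x-x_0),\tag{3}$$

where $t_k\ge0$, $\sum_kt_k(\mu_k-x_0)=0$, and $t_k=0$ whenever $\|\mu_k-x_0\|<R$.

**Theorem 1.** *Fix $q$ and the means, and let $n=\infty$ and $\lambda=0$. The solution $\vartheta^*$ exists and is unique. As $\sigma\to0$, every limit point of $\vartheta^*/\|\vartheta^*\|$ has the form (3). Moreover:*

*(i) For all means, $\liminf\operatorname{Acc}(\vartheta^*)\ge1/K$.*

*(ii) If no mean is equidistant from two others, every class with $\|\mu_k-x_0\|<R$ is misclassified with probability tending to one. For almost all means in a given $d$-dimensional subspace, $\limsup\operatorname{Acc}(\vartheta^*)\le(d+1)/K$.*

*(iii) If $K\ge15$ and $p=K-1$, then $\operatorname{Acc}(\vartheta^*)\to1/K$ on a nonempty open set of affinely independent means.*

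**Remark 1.** The parameter $\vartheta^*$ is the target of the error bound in [5]. By (iii), estimating it perfectly can be asymptotically no better than guessing. The unpenalized problem is affine equivariant, so Theorem 1 also holds for covariance $\sigma^2\Sigma$, with $\Sigma\succ0$ and Mahalanobis distance.

### 2.3. Estimator Accuracy

One might hope that regularization repairs the population classifier. We first give a non-asymptotic result that allows ultra-high dimensions. Let $\mu^j=(\mu_{1j},\dots,\mu_{Kj})^\top$. For a given $\tau$, order the variables so that $\Omega^*(\mu^1)$ is largest, and set

$$\Delta=\Omega^*(\mu^1)-\max_{j\ge2}\Omega^*(\mu^j),\qquad\delta=\min_{k\ne l}|\mu_{k1}-\mu_{l1}|.$$

**Theorem 2.** *Let $n<\infty$, $p\ge2$, $\alpha\in(0,1)$ and $\epsilon=\sigma\sqrt{2\log(2Np/\alpha)}$. Suppose that $2\sqrt K\epsilon<\Delta$. With probability at least $1-\alpha$, the following hold simultaneously for all $q>0$ and $\lambda>0$.*

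*(i) Every solution has $\beta_j=0$ for all $j\ge2$.*

*(ii) If also $8\epsilon\le\delta$ and zero is not a solution, every solution has $\operatorname{Acc}(\hat\vartheta)\le5/K+\alpha/(Np)$.*

When zero is a solution, it has accuracy $1/K$. For fixed $K$ and $\tau$, almost all means supported on a fixed set of variables have $\Delta,\delta>0$, because the level sets of $\Omega^*$ have measure zero. For such means, Theorem 2 applies whenever $\sigma^2\log(Np)\to0$.

Theorems 1 and 2 leave open the possibility that some intermediate sample size works, or that $q$ should depend on $\sigma$. The next theorem excludes both.

**Theorem 3.** *Fix $K\ge4$ and $p\ge2$, and let*

$$\mu_1=(-1,0),\qquad\mu_2=(1,0),\qquad\mu_k=(1/2,v_k)\quad(3\le k\le K),$$

*where the $v_k\in\mathbb R^{p-1}$ are fixed and distinct, with $\sum_k\|v_k\|^2\le10^{-4}$. For every $\varepsilon>0$,*

$$\lim_{\sigma\to0}\ \sup_{1\le n\le\infty}\Pr\Big\{\text{some }(q,\lambda,\tau)\text{ has a solution with }\operatorname{Acc}(\hat\vartheta)>\frac3K+\varepsilon\Big\}=0.$$

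*The constant 3 cannot be lowered for these means. For fixed $n<\infty$ and $(q,\lambda,\tau)=(\sigma^{-2},1/(4N),1)$,*

$$\liminf_{\sigma\to0}\mathbb E\operatorname{Acc}(\hat\vartheta)\ge\frac1K\Big(3-\frac2{n+1}\Big).$$

**Remark 2.** The upper bound covers cross validation and every other data-dependent choice of $(q,\lambda,\tau)$. Our penalized results concern (1) as written, with all variables having the same within-class variance. They do not cover a preliminary rescaling by marginal standard deviations. Theorem 1 is unaffected by such rescaling.

### 2.4. The Solution Path

For $0\le s\le1$, define

$$r(s)=\sigma\sqrt{2\log\min(n,1/s)}.$$

The sample size and the penalty enter the limiting problem only through $r(\lambda)$. Let $\kappa_q=(1-Q)Q^q$ and

$$F(\vartheta)=\frac{\kappa_q}K\sum_km_k^{-q}+P(\vartheta),$$

with $F=\infty$ unless all $m_k>0$.

**Theorem 4.** *Fix $p$, $q$, $\tau$ and the means. Let $\sigma\to0$, $\lambda\to0$ and $r(\lambda)\to\rho\in[0,\infty]$.*

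*(i) If $\rho<R$ and $\lambda>0$, the distance from $\lambda^{1/(q+1)}\hat\vartheta$ to $\operatorname{argmin}_{\mathscr C_\rho}F$ tends to zero in probability.*

*(ii) If $\rho\ge R$, the distance from $\hat\vartheta/\|\hat\vartheta\|$ to $\mathscr C_R$ tends to zero in probability.*

This description gives the exact exponential order of the required sample size in a case where the population target is correct.

**Theorem 5.** *Fix $p\ge d\ge2$, $h\in(0,1)$, $q>0$ and $\tau\in[0,1)$. Let the $K=2^d$ means be $(\pm1,\pm h,\dots,\pm h,0,\dots,0)$.*

*(i) For every $\sigma>0$, the population classifier is the Bayes rule.*

*(ii) If $\sigma\to0$ and $\limsup2\sigma^2\log n<1$, then with probability tending to one, every solution for every $\lambda>0$ uses at most the first variable and has accuracy at most $2/K$.*

*(iii) If $\sigma\to0$ and $\liminf2\sigma^2\log n>1$, some deterministic choice of $\lambda$ gives $\operatorname{Acc}(\hat\vartheta)\to1$ in probability.*

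**Remark 3.** The threshold does not depend on $h$, so a one percent difference in side lengths already produces it. There is no conflict with the error bound in [5], whose constants depend on the distribution and hence on $\sigma$.

## 3. Examples

### 3.1. Four Classes on a Line

Take means $-3,-1,1,3$ and $\tau=0$. For $\rho=0$, minimizing $F$ makes the $m_k$ equal and the slopes proportional to the means. Thus

$$(f_1,f_2,f_3,f_4)\propto(-4-3x,\ 4-x,\ 4+x,\ -4+3x).$$

This point remains feasible, and so optimal, for $\rho\le5/3$. Since $f_3(3)>f_4(3)$, and symmetrically on the left, both outer classes are lost. For $\rho\ge3$, the limit is proportional to $(-x,0,0,x)$, and both inner classes are lost. The two ends of the path fail on complementary sets of classes.

### 3.2. The Regular Polygon

The simulations in [5] place the means at the vertices of a regular polygon. This design is exceptional in two ways. All means lie on the boundary of their smallest enclosing ball, and $\Delta=0$ when $\tau=0$. For $K=11$, almost every perturbation of the means within their plane, however small, makes the limiting population accuracy at most $3/11$. This is a statement about $\sigma\to0$ and does not address the noise level simulated in [5].

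## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

Let $W_k$ be the integral defining $W$ for class $k$. Then $\partial L/\partial a_k=-W_k/K$. The intercepts are unpenalized and constrained only to sum to zero, so the $W_k$ are equal. Next, $\partial L/\partial\beta_j=-Wz^j/K$, and optimality subject to $\mathbf 1^\top\beta_j=0$ gives (2). Any $g\in\partial\Omega(\beta_j)$ satisfies $g^\top\beta\le\Omega(\beta)$ for all $\beta$, with equality at $\beta_j$. This gives the remaining claims. □

### Appendix A.2. Proof of Theorem 1

The first four lemmas allow any $n$ and are reused later. Write $e(t)=\exp\{-t^2/(2\sigma^2)\}$ and $r_n=r(0)$. Then $e(r(s))=\max(s,1/n)$, and $e(s+t)\le e(s)e(t)$ for $s,t\ge0$. Positive constants $c,C$ do not depend on $\sigma$ or $n$.

**Lemma A1.** *Fix $p$, $K$ and $M>0$. There is $\eta=\eta(\sigma)\to0$ such that, with probability tending to one uniformly in $n$, the following hold for all $k$, all $t\in[0,M]$, all $s\in[0,1]$ and all unit vectors $u$:*

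$$\int_{\|\xi\|\ge t+\eta}(1+\|\xi\|)\,d\nu_k\le\eta\,e(t),\tag{A1}$$

$$\nu_k\{u^\top\xi\ge t\}\ge e(t+\eta)\quad\text{if }t+\eta\le r_n,\tag{A2}$$

$$\int_{\|\xi\|\ge r(s)+\eta}(1+\|\xi\|)\,d\nu_k\le\eta s\quad\text{if }r(s)\le M.\tag{A3}$$

**Proof.** By a diagonal argument, it suffices to treat a fixed $\eta\in(0,1)$.

Let $t'$ be a multiple of $\eta/2$ in $[0,M+\eta]$. The integral of $1+\|\xi\|$ over $\{\|\xi\|\ge t'+\eta/2\}$ has expectation at most $C\sigma^{-p}e(\eta/2)e(t')=o(e(t'))$. Apply Markov's inequality to these finitely many integrals. Choosing $t'\in[t,t+\eta/2]$ gives (A1).

For (A2), take a finite $\eta/8$-net of the ball of radius $M+\eta$. For small $\sigma$, the ball of radius $\eta/8$ about a net point $x$ has Gaussian mass at least $2e(\|x\|+\eta/8)$. If $n<\infty$ and $\|x\|+\eta/8\le r_n-\eta/2$, its expected number of observations is at least $1/e(\eta/2)\to\infty$. By Chebyshev's inequality, all such balls receive at least half their Gaussian mass, with probability tending to one. For $n=\infty$ this is automatic. Given $t$ and $u$, choose $x$ within $\eta/8$ of $(t+\eta/4)u$. Its ball lies in $\{u^\top\xi\ge t\}$, and $\|x\|+\eta/8\le t+\eta/2$. This proves (A2).

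Finally, apply (A1) at $t=r(s)$. If $s\ge1/n$, this is (A3). Otherwise the integral is less than $1/n$, so it is zero. □

We take $M=R+2$. In the asymptotic proofs we argue deterministically along arbitrary sequences of samples satisfying (A1)–(A3), which suffices for the stated convergence in probability. Taking $t=0$ in (A1) gives

$$\nu_k\{\|\xi\|\ge\eta\}\le\eta,\qquad\int\|\xi\|\,d\nu_k\le2\eta.\tag{A4}$$

**Lemma A2.** *The cone $\mathscr C_R$ is nonzero and is described by (3). For $0\le\rho<R$, some $\vartheta\in\mathscr C$ has $m_k>\rho\|b_k\|$ for all $k$.*

**Proof.** Since $\sum_kf_k(x_0)=0$, every $\vartheta\in\mathscr C$ satisfies

$$\sum_km_k=\sum_kb_k^\top(\mu_k-x_0)\le R\sum_k\|b_k\|.\tag{A5}$$

On $\mathscr C_R$ we must therefore have $m_k=R\|b_k\|=b_k^\top(\mu_k-x_0)$ for every $k$. This is (3), and the converse is immediate.

An enclosing ball is smallest exactly when its center is a convex combination of the enclosed points on its boundary [15]. Hence $\mathscr C_R$ has a nonzero element. Keep its slopes and change its intercepts so that

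$$m_k=\rho\|b_k\|+\frac{R-\rho}K\sum_l\|b_l\|.$$

This preserves $\sum_km_k$, so the new parameter is in $\mathscr C$. □

**Lemma A3.** *Fix $q$. Let $s\to0$ with $s>0$ and $r(s)\to\rho<R$, and put $T=s^{-1/(q+1)}$. If a fixed $\vartheta\in\mathscr C$ has $m_k>\rho\|b_k\|$ for all $k$, then*

$$T^qL(T\vartheta)\to\frac{\kappa_q}K\sum_km_k^{-q}.$$

**Proof.** On $\{\|\xi\|<r(s)+\eta\}$, the margin $f_k(\mu_k+\xi)$ is eventually bounded below by a positive constant. There $T^q\phi_q(Tf_k)=\kappa_qf_k^{-q}$ is bounded, and (A4) shows that its integral tends to $\kappa_qm_k^{-q}$. Elsewhere, $T^q\phi_q(Tf_k)\le C(1+\|\xi\|)/s$, which contributes at most $C\eta$ by (A3). □

**Lemma A4.** *Fix $q$. If $\liminf r(\lambda)\ge R$, every limit point of $\hat\vartheta/\|\hat\vartheta\|$ lies in $\mathscr C_R$.*

**Proof.** Fix $0<t<\rho<R$, and set $s=e(\rho)$ and $T=s^{-1/(q+1)}$. Eventually $\lambda\le s$ and $r(s)=\rho$. Comparing with $T\vartheta$, for the point $\vartheta$ of Lemma A2, Lemma A3 gives $J(\hat\vartheta)\le CT^{-q}$. By (A4), $L(\hat\vartheta)\ge\frac12\phi_q(C\|\hat\vartheta\|)$. Hence $\|\hat\vartheta\|\ge cT$.

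Suppose a limit point has $m_k<t\|b_k\|$. Choose a unit vector $u$ with $\hat b_k=-\|\hat b_k\|u$. Along a subsequence, $\hat f_k(\mu_k+\xi)\le-cT$ on $\{u^\top\xi\ge t\}$. By (A2),

$$T^qL(\hat\vartheta)\ge c\,e(t+\eta)/s\to\infty,\tag{A6}$$

a contradiction. Now let $t\uparrow R$. □

We repeatedly use the following observation. Suppose that positively rescaled scores converge as $\sigma\to0$. If $f_k(\mu_k)$ is the strictly largest limiting score at $\mu_k$, the accuracy on class $k$ tends to one. If another score is strictly larger there, it tends to zero.

**Proof of Theorem 1.** Every nonzero $\vartheta\in\mathscr C$ has a score that is negative on an open set. The convex function $L$ therefore tends to infinity along every ray in $\mathscr C$, so it has a minimizer.

Since $\phi_q$ is strictly convex on $[Q,\infty)$, all minimizers have the same functions $\max(f_k,Q)$. If some $f_k\le Q$ everywhere, then $W=1$ and $z_l=\mu_l$ for all $l$. Equation (2) with $\gamma=0$ would then make the means equal. Thus each $f_k$ exceeds $Q$ on an open set, which proves uniqueness. Lemmas A2 and A4 give (3).

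*(i)* At any limit point, choose $k$ with the largest $t_k$. Then $t_k>0$, and $f_l(\mu_k)<t_kR^2=f_k(\mu_k)$ for all $l\ne k$.

*(ii)* For an interior class $k$, any limit point has $f_k\equiv0$. The scores sum to zero, so one of them is positive at $\mu_k$ unless all vanish there. At least two indices $l,l'$ have positive coefficients in (3). If both their scores vanished at $\mu_k$, then

$$\|\mu_k-\mu_l\|^2=\|\mu_k-x_0\|^2+R^2=\|\mu_k-\mu_{l'}\|^2,$$

which is excluded. Almost every configuration in dimension $d$ has no such equality and no $d+2$ means on a sphere.

*(iii)* Consider the following 15 planar vectors:

$$b_1=(26,0),\qquad b_2=(5,10),\qquad b_3=(5,-10),\qquad\text{six copies each of }(-3,5)\text{ and }(-3,-5).$$

They sum to zero. Since $130>125$ and $35>34$,

$$\text{for every }k\ge2\text{ there is }l\text{ with }b_l^\top b_k>\|b_k\|^2.\tag{A7}$$

For $K>15$, split the last vector into $K-14$ equal parts, which preserves both properties. Embed the vectors in $\mathbb R^{K-1}$. Perturb them, keeping their sum zero and preserving (A7), so that they span this space. Their only linear relation is then $\sum_kb_k=0$, up to scale.

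Set $\mu_k=b_k/\|b_k\|$. These means are affinely independent unit vectors with the origin interior to their convex hull. Thus $x_0=0$, $R=1$, and $\mathscr C_R$ is the ray generated by $f_k(x)=b_k^\top x$. By (A7), every class $k\ge2$ is lost. Together with (i), this gives accuracy tending to $1/K$.

The circumcenter of a simplex and its barycentric coordinates depend continuously on the vertices. While those coordinates are positive, the circumcenter is $x_0$ and the coordinates are the $t_k$ up to scale. The conclusion therefore holds on a neighborhood of these means. □

### Appendix A.3. Proof of Theorem 2

With probability at least $1-\alpha$, all $Np$ noise coordinates are at most $\epsilon$ in absolute value. Then $|z_{kj}-\mu_{kj}|\le\epsilon$ for every solution, so $|\Omega^*(z^j)-\Omega^*(\mu^j)|\le\sqrt K\epsilon$. For $j\ge2$ we obtain $\Omega^*(z^j)<\Omega^*(z^1)\le\gamma$. Lemma 1 gives (i).

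For (ii), we drop the index of the first variable, so that $x,\mu_k,z_k,b_k$ are scalars. If $W=1$, every weight equals one, and $L$ has the same gradient at $\hat\vartheta$ as at zero. Since $\partial\Omega(\beta)\subseteq\partial\Omega(0)$, zero would be a solution. Hence $W=w(u_0)$ for a unique $u_0>Q$.

By the intermediate value theorem, $w\{f_k(t_k)\}=W$ at some $t_k$ between the smallest and largest observations of class $k$. Therefore

$$f_k(x)=u_0+b_k(x-t_k),\qquad|t_k-\mu_k|\le\epsilon.\tag{A8}$$

Classes with $b_k=0$ have identical scores, so at most one of them is ever predicted.

For a class with $b_k>0$, equation (2) reads

$$z_k-c_1-\gamma\tau=\gamma(1-\tau)b_k/\|\beta_1\|.$$

If $\tau=1$, there is at most one such class, because the $z_k$ are distinct. If $\tau<1$, the positive slopes are proportional to the positive numbers $z_k-c_1-\gamma\tau$. Suppose that three classes with $\mu_i<\mu_l<\mu_k$ have positive slopes, and put $g=\mu_k-\mu_l\ge\delta$. Then

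$$\frac{b_k}{b_l}\le1+\frac{z_k-z_l}{z_l-z_i}\le\frac{g+\delta}{\delta-2\epsilon}\le\frac{8g}{3\delta}.$$

For $|x-\mu_k|\le\epsilon$, equation (A8) gives

$$f_k(x)-u_0\le2\epsilon b_k\le\tfrac23gb_l<(g-2\epsilon)b_l\le f_l(x)-u_0.$$

Class $k$ thus has accuracy at most $\Pr(|\xi_1|>\epsilon)\le\alpha/(Np)$. This applies to all but two of the classes with positive slopes, and likewise for negative slopes. At most five classes remain. □

### Appendix A.4. Proof of Theorem 3

The next lemma says that weighting moves each centroid almost exactly opposite to its slope vector, uniformly in all tuning parameters.

**Lemma A5.** *Assume (A1)–(A3). If a solution has $\rho=r(W)\le1-\eta$, then $z_k=\mu_k-s_kb_k+\zeta_k$ with $s_k\ge0$ and $\|\zeta_k\|\le6\sqrt\eta$.*

**Proof.** If $b_k=0$, the weights are constant and (A4) applies. Otherwise let $u=-b_k/\|b_k\|$ and $\omega(\xi)=w\{f_k(\mu_k+\xi)\}$. Since $\omega$ is a nondecreasing function of $u^\top\xi$, their covariance under $\nu_k$ is nonnegative. By (A4), $u^\top(z_k-\mu_k)\ge-2\eta$.

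Let $\xi^\perp$ be the component of $\xi$ orthogonal to $u$, and put

$$D=\{\|\xi\|<\rho+\eta,\ \|\xi^\perp\|\ge2\sqrt\eta\}.$$

We claim that $\nu_k(H\cap D)\le\eta\,\nu_k(H)$ for every half-space $H=\{u^\top\xi\ge t\}$. Assume that $H\cap D$ is nonempty, and write $t_+=\max(t,0)$. Its points satisfy

$$t_+^2+4\eta\le\|\xi\|^2<(\rho+\eta)^2.$$

Since $\rho\le1$, this forces $\rho>\eta$ and $t_+<\rho-\eta$. It follows that $t_+^2+4\eta\ge(t_++2\eta)^2$. Using (A1) at $t_++\eta$, and then (A2) with $\rho\le r_n$, we obtain

$$\nu_k(H\cap D)\le\eta\,e(t_++\eta)\le\eta\,\nu_k(H).$$

Every set $\{\omega\ge s\}$, $0<s\le1$, is such a half-space. Integrating over $s$ gives $\int_D\omega\,d\nu_k\le\eta W$. Now split the space into $D$, the rest of the ball of radius $\rho+\eta$, and the exterior of that ball. Using (A3) with $s=W$ on the exterior,

$$\frac1W\int\|\xi^\perp\|\,\omega\,d\nu_k\le\eta+2\sqrt\eta+\eta.$$

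Combining the two components proves the lemma. □

**Proof of Theorem 3.** Work on the event of Lemma A1, which does not involve the tuning parameters. Take any solution and let $\rho=r(W)$. Below, $\eta$ is small enough in terms of $K$ alone.

*Case 1: $\rho\le0.97$.* By (A3), $\|z_k-\mu_k\|\le\rho+2\eta$. Hence

$$\gamma\ge\Omega^*(z^1)\ge\tfrac12(z_{21}-z_{11})\ge0.03-2\eta.$$

For $j\ge2$, Lemmas 1 and A5 give

$$\gamma\|\beta_j\|\le\beta_j^\top z^j=\sum_kb_{jk}(\mu_{kj}+\zeta_{kj})-\sum_ks_kb_{jk}^2\le\big(0.01+6\sqrt{K\eta}\big)\|\beta_j\|.$$

So $\beta_j=0$. The classifier uses only the first variable, which has the same law in classes $3,\dots,K$. The accuracies on these classes sum to at most one, and $\operatorname{Acc}(\hat\vartheta)\le3/K$.

*Case 2: $\rho>0.97$.* We first show that $m_k\ge0.96\|b_k\|$ for all $k$. Otherwise $f_k(\mu_k+\xi)<0$ on some half-space $\{u^\top\xi\ge0.96\}$. The weight equals one there, so (A2) gives the contradiction $W\ge e(0.96+\eta)>e(\rho)\ge W$.

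Since $a_k=m_k-b_k^\top\mu_k$, and $\|\mu_k\|\le0.6$ for $k\ge3$,

$$a_k\ge-0.04\|b_k\|\quad(k\le2),\qquad a_k\ge0.36\|b_k\|\quad(k\ge3).$$

Let $A=\|b_1\|+\|b_2\|$. The sum-to-zero constraints give, in turn,

$$\sum_{k\ge3}a_k\le0.04A,\qquad\sum_{k\ge3}\|b_k\|\le A/9,\qquad\|b_2\|\ge4A/9.$$

Also $A>0$, since otherwise $\hat\vartheta=0$, $W=1$ and $\rho=0$. For $\|x-\mu_2/2\|\le0.1$ and $k\ge3$,

$$f_k(x)\le a_k+0.6\|b_k\|\le3a_k\le0.12A,$$

$$f_2(x)\ge\tfrac12(m_2+a_2)-0.1\|b_2\|\ge0.36\|b_2\|\ge0.16A.$$

Each $\mu_k$ with $k\ge3$ lies within $0.01$ of $\mu_2/2$. Thus $\operatorname{Acc}(\hat\vartheta)\le2/K+\Pr(\|\xi\|>0.09)$. The two cases prove the upper bound.

*Sharpness.* Fix $n$ and use the stated tuning. With probability tending to one, all training noise vectors have norm at most $0.01$. Then $\gamma\ge0.99$, so $nW=N\lambda/\gamma<1$. Every training margin therefore exceeds $Q$. Since the intercepts sum to zero, the slopes are not all zero.

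For $\tau=1$, $\Omega^*$ is half the range, so only the first variable is selected. By (2), only the classes with extreme $z_{k1}$ can have nonzero slopes. Thus classes 1 and 2 have slopes $-b$ and $b>0$, and the others have slope zero. The representation (A8) applies with $\epsilon=0.01$. Summing it gives $Ku_0=b(t_2-t_1)$, so $u_0\le b$.

Let $x_{\min}$ be the smallest first coordinate in class 2. Its weight is at most $nW$, so $f_2(x_{\min})\ge n^{-1/(q+1)}u_0$. Consequently,

$$t_2-x_{\min}\le\frac{\log n}{q+1}=o(\sigma).$$

A new observation from class 2 is classified correctly if its first coordinate exceeds $t_2$. By exchangeability, this has unconditional probability at least $n/(n+1)-o(1)$. The same argument applies to class 1, and class 3 is predicted throughout $(t_1,t_2)$. □

### Appendix A.5. Proof of Theorem 4

Part (ii) is Lemma A4. For (i), let $T=\lambda^{-1/(q+1)}$ and $\tilde\vartheta=\hat\vartheta/T$, so that

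$$T^qJ(\hat\vartheta)=T^qL(\hat\vartheta)+P(\tilde\vartheta).$$

By Lemma A3, the upper limit is at most $F(\vartheta)$ for every $\vartheta$ satisfying the inequalities of $\mathscr C_\rho$ strictly. Any point of $\mathscr C_\rho$ can be mixed with an arbitrarily small amount of the point from Lemma A2. Convexity of $F$ then gives

$$\limsup T^qJ(\hat\vartheta)\le\inf_{\mathscr C_\rho}F<\infty.$$

In particular, the slopes of $\tilde\vartheta$ are bounded. By (A4) and monotonicity of the loss,

$$T^qL(\hat\vartheta)\ge\frac{1-\eta}K\sum_kT^q\phi_q\{T(\tilde m_k+C\eta)\}.$$

Hence each $\tilde m_k$ is eventually bounded below by a positive constant. Their sum is bounded by (A5), so $\tilde\vartheta$ is bounded. The same display shows that every limit point $\vartheta$ has $F(\vartheta)\le\inf_{\mathscr C_\rho}F$.

If $\vartheta\notin\mathscr C_\rho$, then $m_k<t\|b_k\|$ for some $k$ and some $0<t<\rho$. The half-space argument leading to (A6) gives

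$$T^qL(\hat\vartheta)\ge c\,e(t+\eta)/\lambda\ge c\,e(t+\eta)/e(r(\lambda))\to\infty,$$

a contradiction. Thus every limit point minimizes $F$ on $\mathscr C_\rho$. □

### Appendix A.6. Proof of Theorem 5

Sign changes of the first $d$ coordinates permute the classes. A parameter in $\mathscr C$ is invariant under this group exactly when, for some $g\in\mathbb R^d$,

$$f_k(x)=\sum_{j\le d}\operatorname{sign}(\mu_{kj})\,g_jx_j.\tag{A9}$$

*(i)* By uniqueness, $\vartheta^*$ has the form (A9). Since $w$ is Lipschitz and nonincreasing, Gaussian integration by parts gives $z_k=\mu_k-sb_k$ with $s\ge0$. By symmetry, $s$ is the same for all $k$. The $z_k$ sum to zero, and they coincide by (2). Thus $s>0$ and $b_k=\mu_k/s$. The means have equal norms, so this is the Bayes rule.

For the other parts, we identify the minimizers of $F$ on $\mathscr C_\rho$. Averaging a minimizer over the group preserves feasibility and cannot increase any term of $F$, so equality holds in each use of convexity. Strict convexity of $m^{-q}$ makes the $m_k$ equal. Since $\tau<1$, the images of each $\beta_j$, which have equal Euclidean norms, must coincide. Hence every minimizer has the form (A9).

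Put $\mathbf h=(1,h,\dots,h)^\top$, so $R=\|\mathbf h\|>1$. The problem becomes

$$\min_g\ \kappa_q(\mathbf h^\top g)^{-q}+\{\tau K+(1-\tau)\sqrt K\}\|g\|_1\quad\text{s.t. }\mathbf h^\top g\ge\rho\|g\|.\tag{A10}$$

We have $\mathbf h^\top g\le\|g\|_1$, with equality only on the nonnegative first axis. For $\rho=0$, the unique solution $g^0$ is therefore a positive multiple of $(1,0,\dots,0)$. It is feasible exactly when $\rho\le1$.

*(ii)* Suppose that, along a sequence, some solution selects a variable $j\ge2$. Since $\Omega^*(\mu^j)\le h\,\Omega^*(\mu^1)$, Lemma 1 gives a contradiction once we show that $z_k\to\mu_k$ for all $k$ along a subsequence.

By (A3) with $s=0$, all noise vectors eventually have norm less than one. Thus $\gamma=\Omega^*(z^j)$ is bounded. If $\lambda$ stays bounded away from zero, so does $W=K\lambda/\gamma$, and (A4) gives $\|z_k-\mu_k\|\le2\eta/W\to0$.

Otherwise, pass to a subsequence with $\lambda\to0$ and $r(\lambda)\to\rho<1$. By the proof of Theorem 4, $\tilde\vartheta$ converges to the parameter given by $g^0$, for which $m_k=\|b_k\|>\rho\|b_k\|$. On $\{\|\xi\|<r(\lambda)+\eta\}$, the ratio

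$$w(\hat f_k)/\lambda=(Q/\tilde f_k)^{q+1}$$

therefore lies between two positive constants. Hence $W\ge c\lambda$, and (A3) and (A4) give $\|z_k-\mu_k\|\le C\eta$.

Only the first variable can thus be selected. It has two distinct class-conditional laws, so the accuracy is at most $2/K$.

*(iii)* Choose $\rho$ with $1<\rho<\min(R,\liminf r_n)$, and set $\lambda=e(\rho)$. Eventually $r(\lambda)=\rho$. Let $g$ solve (A10). Taking absolute values and moving the largest entry to the first position preserves both norms. It strictly increases $\mathbf h^\top g$ unless $g_1\ge g_j\ge0$ for all $j$, so these inequalities hold.

If $g_2,\dots,g_d$ were not all equal, averaging them would give a minimizer with a slack constraint. By convexity, that minimizer would be $g^0$, which is infeasible. Their common value is nonzero because $\rho>1$. Thus every $g_j$ is positive, and (A9) gives $f_k(\mu_k)>f_l(\mu_k)$ for all $l\ne k$. Theorem 4 completes the proof. □
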